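\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assum}[thm]{Assumption}

\newcommand{\E}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\gauss}{\operatorname{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\fr}[1]{\langle #1\rangle}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\newcommand{\plim}{\stackrel{\mathrm{P}}{\longrightarrow}}
\newcommand{\dlim}{\stackrel{\mathcal{D}}{\longrightarrow}}

\begin{document}

\title{A Short Proof of the Central Limit Theorem for Residual Resampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  This note gives a short, self-contained proof of the central limit theorem of
  Douc, Capp\'e and Moulines for residual resampling in particle filters, under
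  their assumptions. It is observed that the integer parts of the rescaled
  weights are all nondecreasing functions of one random scalar, so that their
  sum can be bracketed between two ordinary empirical averages. Asymptotic
  normality is then read off from a deterministic bound on a characteristic
  function. No truncation and no limit theorem for triangular arrays is used.
\end{abstract}

\section{Introduction}

A \emph{particle filter} \cite{gss} tracks a sequence of probability
distributions with a population of simulated points, which are in turn moved,
weighted and resampled. Resampling keeps the weights from degenerating, at the
price of some additional noise. We are concerned with the asymptotic law of this
noise for the \emph{residual} scheme \cite{liuchen}.

We consider one resampling step. Let $\xi^1,\dots,\xi^m$ be the current
particles and $\omega^1,\dots,\omega^m$ their weights, which sum to one. Let $\G$
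be the $\sigma$-field of everything simulated so far. The step returns
equally weighted particles $\tilde\xi^1,\dots,\tilde\xi^n$, where $n=n(m)$ is
not random. For a test function $f$, always assumed measurable, we write
\[
  \nu_m(f)=\frac1m\sum_{i=1}^m f(\xi^i),\qquad
  \mu_m(f)=\sum_{i=1}^m\omega^i f(\xi^i),\qquad
  \tilde\mu_m(f)=\frac1n\sum_{j=1}^n f(\tilde\xi^j).
\]
The schemes of interest here have two properties:
\begin{align}
  &\tilde\xi^1,\dots,\tilde\xi^n \text{ are conditionally independent given }\G,
  \label{eq:indep}\\
  &\E[\tilde\mu_m(f)\mid\G]=\mu_m(f)\quad\text{for all bounded } f.
  \label{eq:unbiased}
\end{align}
The noise that they add is measured by
\begin{equation}\label{eq:V}
  V_m(f)=n\Var[\tilde\mu_m(f)\mid\G]
  =\frac1n\sum_{j=1}^n\Var[f(\tilde\xi^j)\mid\G].
\end{equation}

The limit of $V_m(f)$ under residual resampling was identified by Chopin
\cite{chopin}. Douc, Capp\'e and Moulines \cite[Corollary~5]{dcm} supplied a
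missing support condition and proved, under it, the convergence of $V_m(f)$ and
the central limit theorem for $\tilde\mu_m(f)$. This is the result that we
reprove. Versions for unbounded functions, which we do not consider, are given in
\cite{dm,webber}, and the result is compared with ordered stratified resampling
in \cite{gcw}.

The proof in \cite{dcm} has two components. The first is a technical lemma on
sums involving the integer parts $\fl{n\omega^i}$, obtained by discarding the
particles whose rescaled weights are close to an integer. The second is a general
central limit theorem for resampling, quoted from \cite[Chapter~9]{cmr}; in
\cite{dm}, results of this kind are derived from limit theorems for triangular
arrays of martingale increments. We replace each component by one inequality,
namely \eqref{eq:bracket} for the first and \eqref{eq:cf} for the second. Apart
from Taylor's formula and dominated convergence, the argument relies only on
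Slutsky's lemma and L\'evy's continuity theorem.\footnote{In the following forms
  \cite[Chapter~2]{vdv}: if $X_m\dlim X$ and $Z_m$ tends in probability to a
  constant $z$, then $Z_mX_m\dlim zX$; if $\E e^{\rmi tX_m}\to\E e^{\rmi tX}$
  for all real $t$, then $X_m\dlim X$.}

Section~\ref{sec:descr} recalls the algorithm and Section~\ref{sec:basic}
computes its conditional mean and variance. Section~\ref{sec:clt} contains the
proof of the main result, Corollary~\ref{cor:main}, followed by comments on the
support condition and on the complete filter.

\section{Description of Residual Resampling}
\label{sec:descr}

Write $\fr{y}=y-\fl{y}$ for the fractional part of $y$, and define the
\emph{residual measure} by
\begin{equation}\label{eq:rhom}
  \rho_m(h)=\frac1n\sum_{i=1}^m\fr{n\omega^i}\,h(\xi^i)
  =\mu_m(h)-\frac1n\sum_{i=1}^m\fl{n\omega^i}\,h(\xi^i).
\end{equation}
The new population is built in two stages.
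\begin{enumerate}
\item For each $i$, make $\fl{n\omega^i}$ copies of $\xi^i$. These are listed
  first, and they leave $D=n\rho_m(1)$ places empty.
\item If $D>0$, fill these places with draws from the probability
  $\rho_m/\rho_m(1)$, independently given $\G$.
\end{enumerate}
By contrast, \emph{multinomial} resampling fills all $n$ places with
independent draws from $\mu_m$.

\section{Basic Properties of the Residual Scheme}
\label{sec:basic}

\subsection{Conditional Mean and Variance}

Given $\G$, the copies made in the first stage are constants, so
\eqref{eq:indep} holds. The second stage contributes $\rho_m(f)$ to the
conditional mean of $\tilde\mu_m(f)$, so \eqref{eq:unbiased} follows from
\eqref{eq:rhom}. Only the $D$ random draws contribute to \eqref{eq:V}, and each
has the variance of $f$ under $\rho_m/\rho_m(1)$. Therefore
\begin{equation}\label{eq:Vres}
  V_m(f)=\rho_m(f^2)-\frac{\rho_m(f)^2}{\rho_m(1)},
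\end{equation}
with $V_m(f)=0$ when $D=0$.

\subsection{Comparison with Multinomial Resampling}

Although it is not needed below, we note that the variance comparisons of
\cite{dcm} follow from \eqref{eq:indep} and \eqref{eq:unbiased} alone. A
variance is at most the second moment about any point. Taking this point to be
$b=\mu_m(f)$ in each term of \eqref{eq:V} gives
\[
  V_m(f)\le\E\big[\tilde\mu_m\big((f-b)^2\big)\,\big|\,\G\big]
  =\mu_m\big((f-b)^2\big),
\]
which is the value of $V_m(f)$ for multinomial resampling. This covers the
residual scheme, the stratified scheme and their combination.

\section{Large-Sample Behavior of Residual Resampling}
\label{sec:clt}

All limits are taken as $m\to\infty$. The hypotheses on the current population
are those of \cite{dcm}.

\begin{assum}\label{assum}\
  \begin{enumerate}
  \item[(i)] There is a probability density $\nu$ such that, for every bounded
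    $f$,
    \[
      \nu_m(f)\plim\nu(f),\qquad
      \sqrt m\,[\nu_m(f)-\nu(f)]\dlim\gauss(0,\sigma^2(f)).
    \]
  \item[(ii)] The weights are $\omega^i=g(\xi^i)/\sum_{l=1}^m g(\xi^l)$, where
    $g=\mu/\nu$ is bounded and $\mu$ is a probability density. Thus
    $\mu(f)=\nu(gf)$ and $\nu(g)=1$.
  \end{enumerate}
\end{assum}

The event $\{\nu_m(g)=0\}$ has probability tending to zero. The weights may be
defined arbitrarily on it, and formulas that divide by $\nu_m(g)$ are meant
outside it. We begin with the Gaussian approximation, which does not depend on
the scheme.

\begin{thm}\label{thm:gauss}
  For each $m$, let $A_m$ be a $\G$-measurable real random variable. Let
  $Y_1,\dots,Y_n$ be independent and centered given $\G$, with $|Y_j|\le c$ for
  a constant $c$ that does not depend on $m$. Suppose that $n\to\infty$, that
  $A_m\dlim\gauss(0,s^2)$, and that
  $V_m=n^{-1}\sum_j\E[Y_j^2\mid\G]$ tends in probability to a constant $\kappa$.
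  Then, with $B_m=n^{-1/2}\sum_jY_j$,
  \[
    A_m+B_m\dlim\gauss(0,s^2+\kappa).
  \]
\end{thm}

\begin{proof}
  Fix a real $t$, and put $v_j=\E[Y_j^2\mid\G]$ and $C=|tc|^3+|tc|^4$. By
  Taylor's formula, the numbers $z_j=\E[e^{\rmi tY_j/\sqrt n}\mid\G]$ and
  $w_j=e^{-t^2v_j/(2n)}$ are both within $Cn^{-3/2}$ of $1-t^2v_j/(2n)$. They
  lie in the unit disc, so $|\prod z_j-\prod w_j|\le\sum|z_j-w_j|$ by
  telescoping. Hence
  \begin{equation}\label{eq:cf}
    \big|\E[e^{\rmi tB_m}\mid\G]-e^{-t^2V_m/2}\big|\le 2C/\sqrt n .
  \end{equation}
  Since $A_m$ is $\G$-measurable, it follows that
  \[
    \big|\E e^{\rmi t(A_m+B_m)}-e^{-t^2\kappa/2}\,\E e^{\rmi tA_m}\big|
    \le 2C/\sqrt n+\E\big|e^{-t^2V_m/2}-e^{-t^2\kappa/2}\big|.
  \]
  The right side tends to zero by bounded convergence, and
  $\E e^{\rmi tA_m}\to e^{-t^2s^2/2}$.
\end{proof}

\begin{thm}\label{thm:resampling}
  Let Assumption~\ref{assum} hold, with $n\to\infty$ and
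  $n/m\to\alpha\in[0,\infty)$, and let the scheme satisfy \eqref{eq:indep} and
  \eqref{eq:unbiased}. If $f$ is bounded and $V_m(f)$ tends in probability to a
  constant $\kappa(f)$, then $\tilde\mu_m(f)\plim\mu(f)$ and
  \begin{equation}\label{eq:clt}
    \sqrt n\,[\tilde\mu_m(f)-\mu(f)]\dlim
    \gauss\Big(0,\ \kappa(f)+\alpha\,\sigma^2\big(g[f-\mu(f)]\big)\Big).
  \end{equation}
\end{thm}

\begin{proof}
  The function $h=g[f-\mu(f)]$ is bounded and $\nu(h)=0$. By Slutsky's lemma,
  \[
    A_m=\sqrt n\,[\mu_m(f)-\mu(f)]
    =\sqrt{\frac nm}\ \frac{\sqrt m\,\nu_m(h)}{\nu_m(g)}
    \dlim\gauss(0,\alpha\sigma^2(h)).
  \]
  Take $Y_j=f(\tilde\xi^j)-\E[f(\tilde\xi^j)\mid\G]$. By \eqref{eq:unbiased},
  the left side of \eqref{eq:clt} is $A_m+B_m$, and Theorem~\ref{thm:gauss}
  applies. Dividing by $\sqrt n$ gives the consistency.
\end{proof}

Theorem~\ref{thm:resampling} is the result that \cite{dcm} takes from
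\cite{cmr}. Splitting the error into $A_m+B_m$ and conditioning in the
characteristic function is the method of K\"unsch \cite{kunsch} and Chopin
\cite{chopin}, who apply a central limit theorem conditionally on the past. The
product estimate is the classical one from the proof of the central limit
theorem \cite[Section~27]{bill}. Using it directly gives the nonrandom bound
\eqref{eq:cf}, so no limit has to be taken under a conditional law.

By \eqref{eq:Vres}, it only remains to find the limit of $\rho_m$. Let
$n/m\to\alpha\in(0,\infty)$ and set
\[
  \rho(h)=\nu\Big\{\Big(g-\frac{\fl{\alpha g}}{\alpha}\Big)h\Big\},\qquad
  S=\big\{x:\alpha g(x)\in\{1,2,\dots\}\big\}.
\]
The support condition of \cite{dcm} reads $\mu(S)=0$; whether $0$ is counted
among the integers is immaterial, as $\mu(g=0)=0$. The point of the next proof is
that all the weights share one random factor:
\[
  n\omega^i=a_m\,g(\xi^i),\qquad\text{where}\quad
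  a_m=\frac{n}{m\,\nu_m(g)}\plim\alpha .
\]

\begin{lem}\label{lem:floor}
  Let Assumption~\ref{assum} hold, with $n/m\to\alpha\in(0,\infty)$ and
  $\mu(S)=0$. Then $\rho_m(h)\plim\rho(h)$ for every bounded $h$.
\end{lem}

\begin{proof}
  By linearity we may take $h\ge0$. For $a>0$, put $F_m(a)=\nu_m(\fl{ag}h)$ and
  $F(a)=\nu(\fl{ag}h)$. The function $F_m$ is nondecreasing, and
  $F_m(a)\plim F(a)$ for each fixed $a$. So for $0<\varepsilon<\alpha$, with
  probability tending to one,
  \begin{equation}\label{eq:bracket}
    F(\alpha-\varepsilon)-\varepsilon\le F_m(\alpha-\varepsilon)\le F_m(a_m)
    \le F_m(\alpha+\varepsilon)\le F(\alpha+\varepsilon)+\varepsilon .
  \end{equation}
  For $x\notin S$, the map $a\mapsto\fl{ag(x)}$ is continuous at $\alpha$, and
  $\nu(S)\le\alpha\mu(S)=0$. Thus $F$ is continuous at $\alpha$ by dominated
  convergence, and \eqref{eq:bracket} gives $F_m(a_m)\plim F(\alpha)$. By
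  \eqref{eq:rhom},
  \[
    \rho_m(h)=\frac{\nu_m(gh)}{\nu_m(g)}-\frac mn\,F_m(a_m)
    \plim\nu(gh)-\frac{F(\alpha)}{\alpha}=\rho(h). \qedhere
  \]
\end{proof}

\begin{cor}[Douc, Capp\'e and Moulines]\label{cor:main}
  Let Assumption~\ref{assum} hold, with $n/m\to\alpha\in(0,\infty)$ and
  $\mu(S)=0$. Under residual resampling, for every bounded $f$,
  \[
    V_m(f)\plim\kappa(f)
    =\nu\Big\{\Big(g-\frac{\fl{\alpha g}}{\alpha}\Big)f^2\Big\}
    -\frac{\big[\nu\big\{\big(g-\fl{\alpha g}/\alpha\big)f\big\}\big]^2}
          {1-\nu\big(\fl{\alpha g}/\alpha\big)} .
  \]
  Moreover $\tilde\mu_m(f)\plim\mu(f)$, and the central limit theorem
  \eqref{eq:clt} holds with this $\kappa(f)$.
\end{cor}

\begin{proof}
  The denominator is $\rho(1)$. It is positive, since otherwise $\alpha g$ would
  be an integer $\nu$-almost everywhere, forcing $\mu(S)=1$. Apply
  Lemma~\ref{lem:floor} with $h=1,f,f^2$ in \eqref{eq:Vres}, and then
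  Theorem~\ref{thm:resampling}.
\end{proof}

This completes the proof. The bracketing in \eqref{eq:bracket} is the familiar
device behind the theorems of P\'olya and of Glivenko and Cantelli
\cite[Lemma~2.11 and Theorem~19.1]{vdv}; we are not aware of its earlier use for
residual resampling. The closest earlier argument is that of
\cite[Lemma~4]{dcm}. It introduces a level $K$, removes the particles for which
$\alpha g$ exceeds $K$ or lies within $1/K$ of an integer, and bounds their
contribution. It then finds a tolerance on $a_m$ within which no remaining integer
part moves, passes to the limit in the truncated sums, and lets $K\to\infty$.
Monotonicity makes these steps unnecessary, because it does not matter which
integer parts move when they all move in the same direction.

The bracketing also shows what the support condition is for. Without it, $F$ is
still right-continuous, and its jump at $\alpha$ is $\nu(h\ind_S)$. Likewise
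$F_m(\alpha-)=F_m(\alpha)-\nu_m(h\ind_S)$, which tends in probability to
$F(\alpha-)$. In \eqref{eq:bracket}, use the lower bound $F_m(\alpha)$ when
$a_m\ge\alpha$ and the upper bound $F_m(\alpha-)$ when $a_m<\alpha$. This gives
\[
  \rho_m(h)-\rho(h)-\alpha^{-1}\nu(h\ind_S)\,\ind_{\{a_m<\alpha\}}\plim0 .
\]
If $n=m$ and $\sigma^2(g)>0$, the event $\{a_m<\alpha\}=\{\nu_m(g)>1\}$ has
probability tending to $1/2$. In that case $\rho_m(1)$ has no deterministic limit
unless $\mu(S)=0$. The need for the condition was pointed out in \cite{dcm,dm}.

Finally, Theorem~\ref{thm:gauss} also handles the prediction step of the filter.
Suppose that Assumption~\ref{assum}(i) holds and that particles
$\xi^i_+\sim q(\xi^i,\cdot)$ are drawn independently given $\G$, for a transition
density $q$. For bounded $f$, take $n=m$ and
\[
  A_m=\sqrt m\,[\nu_m(qf)-\nu(qf)],\qquad Y_i=f(\xi^i_+)-qf(\xi^i).
\]
Then $V_m=\nu_m\big(q(f^2)-(qf)^2\big)$, so the new particles satisfy
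Assumption~\ref{assum}(i) for $\nu q$, with variance
$\nu\big(q(f^2)-(qf)^2\big)+\sigma^2(qf)$. This is \cite[Theorem~2]{dcm}.
Alternating it with Corollary~\ref{cor:main} gives the central limit theorem, at
any fixed time, for the bootstrap filter with residual resampling, started from
independent draws from the initial law. It is enough that
Assumption~\ref{assum}(ii) and the support condition hold at each step.

\section{Conclusions}

The central limit theorem for residual resampling follows from the monotonicity
of the integer part and from a Taylor expansion. The support condition is used to
make the monotone function $F$ continuous at $\alpha$. The first of these
arguments is specific to schemes in which the random normalization enters through
the individual weights. For stratified resampling, the variance involves
fractional parts of cumulative sums of weights, and the known central limit
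theorem \cite{fj} rests on a different analysis.

\begin{thebibliography}{99}

\bibitem{bill}
P.~Billingsley.
\newblock \emph{Probability and Measure}, third edition.
\newblock Wiley, 1995.

\bibitem{cmr}
O.~Capp\'e, E.~Moulines, and T.~Ryd\'en.
\newblock \emph{Inference in Hidden Markov Models}.
\newblock Springer, 2005.

\bibitem{chopin}
N.~Chopin.
\newblock Central limit theorem for sequential Monte Carlo methods and its
  application to Bayesian inference.
\newblock \emph{Ann. Statist.}, 32(6):2385--2411, 2004.

\bibitem{dcm}
R.~Douc, O.~Capp\'e, and E.~Moulines.
\newblock Comparison of resampling schemes for particle filtering.
\newblock In \emph{Proc. 4th Int. Symp. on Image and Signal Processing and
  Analysis}, 2005. arXiv:cs/0507025.

\bibitem{dm}
R.~Douc and E.~Moulines.
\newblock Limit theorems for weighted samples with applications to sequential
  Monte Carlo methods.
\newblock \emph{Ann. Statist.}, 36(5):2344--2376, 2008. arXiv:math/0507042.

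\bibitem{fj}
R.~Flenghi and B.~Jourdain.
\newblock Central limit theorem for the stratified resampling mechanism.
\newblock arXiv:2308.02186, 2023.

\bibitem{gcw}
M.~Gerber, N.~Chopin, and N.~Whiteley.
\newblock Negative association, ordering and convergence of resampling methods.
\newblock \emph{Ann. Statist.}, 47(4):2236--2260, 2019.

\bibitem{gss}
N.~Gordon, D.~Salmond, and A.~F.~M. Smith.
\newblock Novel approach to nonlinear/non-Gaussian Bayesian state estimation.
\newblock \emph{IEE Proc. F}, 140(2):107--113, 1993.

\bibitem{kunsch}
H.~R. K\"unsch.
\newblock Recursive Monte Carlo filters: algorithms and theoretical analysis.
\newblock \emph{Ann. Statist.}, 33(5):1983--2021, 2005.

\bibitem{liuchen}
J.~S. Liu and R.~Chen.
\newblock Sequential Monte Carlo methods for dynamic systems.
\newblock \emph{J. Amer. Statist. Assoc.}, 93(443):1032--1044, 1998.

\bibitem{vdv}
A.~W. van~der Vaart.
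\newblock \emph{Asymptotic Statistics}.
\newblock Cambridge University Press, 1998.

\bibitem{webber}
R.~J. Webber.
\newblock Unifying sequential Monte Carlo with resampling matrices.
\newblock arXiv:1903.12583, 2019.

\end{thebibliography}

\end{document}
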